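# Weak convergence of the proximal-descent algorithm under weaker hypotheses, and norm convergence for quasi-symmetric non-Lipschitz problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proximal-descent algorithm for finding a zero of $F+B$ in a real Hilbert space, where $F$ is continuous and monotone and $B$ is maximal monotone. We assume that $F$ is bounded on bounded subsets of the projection set and that this set satisfies a qualification condition. We prove weak convergence if $F$ is uniformly continuous in a one-sided sense, or if the associated flow converges weakly to solutions, as it does in convex minimization. Suppose also that the projection set contains the domain of $B$ and that the problem is quasi-symmetric about a solution. Then convergence is in norm, both under the one-sided condition and in convex minimization. Finally, for every Hölder exponent below one and for small relaxation parameters, we construct a problem on which the proximal point algorithm always converges in norm while the proximal-descent algorithm does not.

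*Keywords:* Monotone operator; Proximal-descent algorithm; Armijo-like condition; Strong convergence

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, let $F:\mathcal H\to\mathcal H$ be continuous and monotone, and let $B:\mathcal H\to2^{\mathcal H}$ be maximal monotone. We look for $x\in\mathcal H$ such that
$$F(x)+B(x)\ni0. \tag{1}$$
Throughout, $\mathcal X$ is a closed convex set containing a solution, and
$$x(\alpha):=(I+\alpha B)^{-1}(x-\alpha F(x)),\qquad \alpha>0.$$

Tseng [1] corrected the point $x(\alpha)$ by a second forward step and a projection onto $\mathcal X$. His step length is reduced until
$$\alpha\|F(x)-F(x(\alpha))\|\le(1-\rho)\|x-x(\alpha)\|. \tag{2}$$
The proximal-descent algorithm [2,3] extends the projection methods of [4–6]. It uses the weaker, one-sided test
$$\alpha\langle x-x(\alpha),F(x)-F(x(\alpha))\rangle\le(1-\rho)\|x-x(\alpha)\|^2 \tag{3}$$
and scales the correction by a relaxation factor $\gamma_k$. The main theorem of Huang and Dong [7] gives its weak convergence under Tseng's assumptions, chiefly uniform continuity of $F$ on bounded sets.

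Uniform continuity remains the standard hypothesis in infinite dimensions. Salzo [8] uses it for convex minimization. The recent line search of Atenas et al. [9] requires it on weakly compact sets, unless the steps stay away from zero. Johnstone and Eckstein [10] showed that continuity suffices for projective splitting in finite dimensions.

Norm convergence without anchoring is classical for flows, nonexpansive iterations and exact proximal steps, under oddness or weaker symmetry conditions [11–15]. Convergence can also be transferred between flows and discrete schemes, for square summable steps or for proximal steps on convex functions [16–19]. These results do not cover the proximal-descent algorithm. Its iteration map need not be nonexpansive. Moreover, for non-Lipschitz $F$, the test (3) gives no positive lower bound on $\gamma_k$, so the relative-error theory of [20] is unavailable.

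We leave the algorithm unchanged and prove three results.

- Theorem 1 contains the theorem of [7]. Under a boundedness and qualification assumption, uniform continuity can be replaced by a one-sided condition. It can be omitted when the flow converges weakly to solutions.
- Theorem 2 upgrades weak convergence to norm convergence for quasi-symmetric problems with $\operatorname{dom}B\subset\mathcal X$, under the one-sided condition or for convex minimization. It needs no Lipschitz continuity, coercivity or compactness. It covers odd operators, and sums of affine and power-type operators with arbitrary data.
- Theorem 3 shows that, for Hölder continuous $F$ and small relaxation parameters, norm convergence is not inherited from the proximal point algorithm.

## 2. Preliminaries

In this section, we collect known facts and prove one further property of the forward–backward point.

Put
$$T:=F+B,\qquad S:=\mathcal X\cap T^{-1}(0)\neq\emptyset,\qquad A:=T+N_{\mathcal X},$$
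where $N_{\mathcal X}$ is the normal cone operator. The operator $T$ is maximal monotone, since $F$ is continuous, monotone and everywhere defined [21].

Let $M$ be maximal monotone. Its graph is sequentially closed for weak convergence of points and norm convergence of values. If $a\in M(p)$, there is a unique Lipschitz curve $u:[0,\infty)\to\operatorname{dom}M$ with $u(0)=p$ and $-\dot u\in M(u)$ almost everywhere. We call it a *trajectory* of $M$. It satisfies $\|\dot u\|\le\|a\|$ almost everywhere and $\operatorname{dist}(0,M(u(t)))\le\|a\|$ for all $t$. Its distance to each zero of $M$ is nonincreasing [21, Theorem 3.1].

If $M$ is the subdifferential of a closed proper convex function with a minimizer, then $\dot u(t)\to0$ and $u(t)$ converges weakly to a minimizer [11,21].

**Lemma 1** ([7, Lemma 1]). *For $x\in\mathcal H$, the function $\alpha\mapsto\|x-x(\alpha)\|$ is nondecreasing, and $\alpha\mapsto\|x-x(\alpha)\|/\alpha$ is nonincreasing.*

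The next lemma is a quantitative form of the computation behind demiclosedness principles for sums, cf. [22]. The value of $F$ at $x(\alpha)$ does not appear in it.

**Lemma 2.** *Let $y=x(\alpha)$, $g=\|x-y\|/\alpha$ and $w\in T(p)$. Then*
$$\langle w,y-p\rangle\le g\big(\|y-p\|+\alpha\|F(x)-F(p)\|\big). \tag{4}$$

**Proof.** We have $(x-y)/\alpha-F(x)\in B(y)$ and $w-F(p)\in B(p)$. By monotonicity of $B$,
$$\langle w,y-p\rangle\le\alpha^{-1}\langle x-y,y-p\rangle+\langle F(x)-F(p),x-y\rangle-\langle F(x)-F(p),x-p\rangle.$$
The last inner product is nonnegative, and (4) follows. □

## 3. Algorithm

In this section, we state the algorithm with a general step length rule and derive its basic estimates.

**Algorithm 1.**

**Step 0.** Choose $x^0\in\mathcal X$, $\beta,\rho\in(0,1)$, $\theta\in(0,2)$ and $0<\alpha_{-1}\le\bar\alpha$. Set $k:=0$.

**Step 1** (*step length*). Stop if $x^k$ solves (1). Otherwise choose $\alpha_k\in(0,\bar\alpha]$ satisfying (3) at $x^k$, subject to the following rule. If $\alpha_k<\min_{-1\le i<k}\alpha_i$, then (3) must fail at $x^k$ for some $\alpha_k'\in(\alpha_k,\alpha_k/\beta]$.

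**Step 2** (*proximal step*). Compute
$$y^k=x^k(\alpha_k),\qquad r^k=x^k-y^k,\qquad v^k=r^k/\alpha_k-F(x^k)+F(y^k)\in T(y^k).$$

**Step 3** (*descent step*). Compute
$$\gamma_k=\frac{\theta\rho\|r^k\|^2}{\|\alpha_kv^k\|^2},\qquad\lambda_k=\gamma_k\alpha_k,\qquad x^{k+1}=P_{\mathcal X}[x^k-\lambda_kv^k].$$
Increase $k$ by one and return to Step 1.

**Remark 1.** The rule of [7] takes the largest admissible value among $\alpha_{k-1}\beta^i$, $i\ge0$, and one further trial value. Its steps are bounded. Whenever the step decreases, a rejected value lies in $(\alpha_k,\alpha_k/\beta]$. Thus Step 1 includes that rule. It also includes backtracking from a fixed value or from $\alpha_{k-1}$.

We only consider infinite runs, and write $g_k:=\|r^k\|/\alpha_k>0$. The estimates in the next lemma are essentially those of [2,7].

**Lemma 3.** *If $x$ does not solve (1), then (3) holds for all small $\alpha$. Moreover,*
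$$\lambda_k\|v^k\|^2\le\theta\langle v^k,r^k\rangle,\qquad\gamma_k\le\theta/\rho,\qquad\|x^{k+1}-x^k\|\le2\|r^k\|, \tag{5}$$
*and, for every $p\in\mathcal X$,*
$$\|x^{k+1}-p\|^2\le\|x^k-p\|^2-(2-\theta)\rho\gamma_k\|r^k\|^2+2\lambda_k\langle v^k,p-y^k\rangle. \tag{6}$$
*For $z\in S$, the sequence $\{\|x^k-z\|\}$ is nonincreasing and*
$$\sum_k\lambda_k\|r^k\|g_k=\sum_k\gamma_k\|r^k\|^2\le\frac{\|x^0-z\|^2}{(2-\theta)\rho}. \tag{7}$$
*If $\{\alpha_kv^k\}$ is bounded, then $r^k\to0$.*

**Proof.** As $\alpha\downarrow0$, the point $x(\alpha)$ tends to the projection of $x$ onto $\overline{\operatorname{dom}B}$. If this projection is $x$, then $F(x)-F(x(\alpha))\to0$, while $\|x-x(\alpha)\|/\alpha$ stays away from zero by Lemma 1. Otherwise this quotient tends to infinity and $F(x(\alpha))$ converges. In both cases (3) eventually holds.

The test (3) says that $\langle v^k,r^k\rangle\ge\rho\|r^k\|^2/\alpha_k$. In particular, $\|\alpha_kv^k\|\ge\rho\|r^k\|$. These two inequalities give (5).

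Expanding $\|x^k-\lambda_kv^k-p\|^2$ gives (6). Its last term is nonpositive for $p\in S$, which proves the monotonicity and (7). Finally, $\gamma_k\|r^k\|^2=\theta\rho\|r^k\|^4/\|\alpha_kv^k\|^2$ tends to zero. □

We regard $\lambda_k$ as a time step. Set
$$\tau_k=\sum_{i<k}\lambda_i,\qquad m^k=(x^k-x^{k+1})/\lambda_k-v^k\in N_{\mathcal X}(x^{k+1}).$$
Let $\chi$ be the piecewise affine curve with $\chi(\tau_k)=x^k$. On $(\tau_k,\tau_{k+1})$ we have $\dot\chi=-(v^k+m^k)$, and (5) gives
$$\|\chi(t)-y^k\|\le3\|r^k\|,\qquad\|\chi(t)-x^{k+1}\|\le2\|r^k\|. \tag{8}$$
On this interval put $D(t)=\langle v^k,\chi(t)-y^k\rangle+\langle m^k,\chi(t)-x^{k+1}\rangle$. Direct integration and (5) yield
$$\int_{\tau_k}^{\tau_{k+1}}D(t)\,dt=\lambda_k\langle v^k,r^k\rangle-\frac{\lambda_k^2}{2}\big(\|v^k\|^2-\|m^k\|^2\big)\ge0. \tag{9}$$

## 4. Convergence

In this section, we prove weak convergence and then norm convergence.

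**Assumption 1.** *The operator $F$ is bounded on bounded subsets of $\mathcal X$, and one of the following holds:*

- *(Q1) $\operatorname{dom}B\subset\mathcal X$;*
- *(Q2) $\mathcal X\subset\operatorname{dom}B$, and $\operatorname{dist}(0,T(x))$ is bounded on bounded subsets of $\mathcal X$.*

Condition (Q1) can always be met by taking $\mathcal X=\mathcal H$. We shall also refer to the following one-sided condition.

**(U)** *For all bounded sequences $\{a^n\}\subset\mathcal X$ and $\{b^n\}\subset\operatorname{dom}B$ with $0<\|a^n-b^n\|\to0$,*
$$\langle F(a^n)-F(b^n),a^n-b^n\rangle/\|a^n-b^n\|\to0.$$

For $z\in S$ we have $\|x^k(\alpha)-z\|\le\|x^k-z\|+\alpha\|F(x^k)-F(z)\|$. Under Assumption 1, the vectors $x^k$, $F(x^k)$ and $x^k(\alpha)$, for $\alpha\le\bar\alpha/\beta$, are therefore bounded. Under (Q1) the values $F(x^k(\alpha))$ are bounded as well, so $r^k\to0$ by Lemma 3.

**Lemma 4.** *Under Assumption 1, $A$ is maximal monotone. For each bounded subset of its graph there is a constant $C$ such that every pair $(p,a)$ in that subset satisfies*
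$$a=w+n\quad\text{for some }w\in T(p),\ n\in N_{\mathcal X}(p)\text{ with }\|w\|+\|n\|\le C.$$

**Proof.** Under (Q1), $A$ is a monotone extension of $T$. Hence $A=T$, and we take $n=0$.

Under (Q2), fix $h\in\mathcal H$ and $z\in S$. Let $T_\varepsilon$ be the Yosida approximation of $T$, and let $p_\varepsilon$ solve $h\in p_\varepsilon+T_\varepsilon(p_\varepsilon)+N_{\mathcal X}(p_\varepsilon)$. Then $\|p_\varepsilon-z\|\le\|h-z\|$, so
$$\|T_\varepsilon(p_\varepsilon)\|\le\sup\{\operatorname{dist}(0,T(x)):x\in\mathcal X,\ \|x-z\|\le\|h-z\|\}<\infty.$$
By [21, Theorem 2.4], this boundedness implies $p_\varepsilon\to p$ and $T_\varepsilon(p_\varepsilon)\to w\in T(p)$ as $\varepsilon\downarrow0$, with $h-p-w\in N_{\mathcal X}(p)$. Thus $I+A$ is onto. For a given pair $(p,a)$, take $h=p+a$. □

The following comparison is in the spirit of the almost-orbit method [16,18].

**Lemma 5.** *Let Assumption 1 hold, let $a\in A(p)$, and let $u$ be the trajectory of $A$ from $p$. Then, for $l\ge j$,*
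$$\|x^l-u(\tau_l-\tau_j)\|^2\le\|x^j-p\|^2+C\sum_{k=j}^{l-1}\lambda_k\|r^k\|,$$
*where $C$ is uniform for $(p,a)$ in a bounded set.*

**Proof.** Shift time so that $u(\tau_j)=p$. By Lemma 4, for almost every $t$ we can write $-\dot u=w+n$, with $w\in T(u)$ and $n\in N_{\mathcal X}(u)$ uniformly bounded. On $(\tau_k,\tau_{k+1})$, monotonicity gives
$$\begin{aligned}
\tfrac12\tfrac{d}{dt}\|\chi-u\|^2&=-\langle v^k-w,\chi-u\rangle-\langle m^k-n,\chi-u\rangle\\
&\le-\langle v^k-w,\chi-y^k\rangle-\langle m^k-n,\chi-x^{k+1}\rangle\\
&\le-D(t)+3(\|w\|+\|n\|)\|r^k\|.
\end{aligned}$$
Integrate and use (9). □

**Lemma 6.** *Let Assumption 1 hold.*

*(i) If $\inf_kg_k=0$, then $\{x^k\}$ converges weakly to a point of $S$.*

*(ii) If $\inf_kg_k>0$, then (U) fails, $\{x^k\}$ does not converge in norm, and $\tau_k\to\infty$. Moreover, for every $\varepsilon>0$ there are an index $j$ and a trajectory $u$ of $A$ such that*
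$$\|x^l-u(\tau_l-\tau_j)\|\le\varepsilon\qquad\text{for all }l\ge j. \tag{10}$$

**Proof.** (i) Put $E_k=\sum_{i\ge k}\gamma_i\|r^i\|^2$ and
$$Q=\Big\{k:\ g_k\le\max\big\{\sqrt{E_k},\ \min_{i\le k}g_i\big\}\Big\}.$$
The set $Q$ is infinite, and $g_k\to0$ along $Q$. For $k\notin Q$,
$$\lambda_k\|r^k\|=(E_k-E_{k+1})/g_k\le2\big(\sqrt{E_k}-\sqrt{E_{k+1}}\big).$$
For large $k$, let $j(k)$ be the last element of $Q$ not exceeding $k$, and let $l(k)$ be the first one not below $k$. Since $\lambda_j\|r^j\|\to0$ along $Q$, we obtain
$$\sum_{i=j(k)}^{l(k)-1}\lambda_i\|r^i\|\to0. \tag{11}$$

Let $\hat z$ be a weak cluster point of $\{x^j\}_{j\in Q}$. Passing to the limit in (4) gives $\langle w,\hat z-p\rangle\le0$ whenever $w\in T(p)$. By maximality, $\hat z\in S$.

Next, put $p^j=(I+A)^{-1}(x^j)$ and $a^j=x^j-p^j$. These pairs are bounded, and so are the values $F(p^j)$. Decompose $a^j=w+n$ as in Lemma 4. Since $\langle n,x^j-p^j\rangle\le0$, inequality (4) gives
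$$\|a^j\|^2\le\langle w,r^j\rangle+\langle w,y^j-p^j\rangle\le Cg_j.$$
Apply Lemma 5 to the trajectory from $p^{j(k)}$ and use (11). We obtain points $u^k$ with
$$\|x^k-u^k\|\to0,\qquad\operatorname{dist}(0,A(u^k))\le\|a^{j(k)}\|\to0.$$
Hence every weak cluster point $\bar z$ of $\{x^k\}$ is a zero of $A$.

It remains to show that $\bar z\in S$. Choose $k_n$ such that $x^{k_n}\rightharpoonup\bar z$ and $x^{l(k_n)}\rightharpoonup\hat z\in S$. Lemma 5 for the constant trajectory $\bar z$, together with (11), gives
$$\|x^{l(k_n)}-\bar z\|^2\le\|x^{k_n}-\bar z\|^2+o(1).$$
With $R=\lim_k\|x^k-\hat z\|$, the two sides tend to $R^2+\|\hat z-\bar z\|^2$ and $R^2-\|\hat z-\bar z\|^2$, respectively. Thus $\bar z=\hat z\in S$, and Opial's lemma yields (i).

(ii) Let $\underline g=\inf_kg_k$. By (7), $\sum_k\lambda_k\|r^k\|<\infty$.

We start with an observation. Suppose that, along a subsequence, there are bounded pairs $(p^j,a^j)$ in the graph of $A$ with $p^j-x^j\to0$. Then Lemma 5 gives (10) for all large $j$ in the subsequence, with trajectories of uniformly bounded speed. If also $\sup_k\tau_k<\infty$, it follows that $\{x^k\}$ is Cauchy. Under (Q2), such pairs exist with $p^j=x^j$.

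We claim that $\inf_k\alpha_k=0$. Otherwise $\inf_k\|r^k\|>0$, which is impossible under (Q1). Under (Q2), it gives $\sum_k\lambda_k<\infty$, so $\{x^k\}$ converges in norm. Then $\{y^k\}$ is relatively compact, by joint continuity of $(x,\alpha)\mapsto x(\alpha)$. Hence $\{\alpha_kv^k\}$ is bounded and $r^k\to0$, again a contradiction.

Consequently, there is an infinite set $\mathcal N$ of indices at which $\alpha_k$ reaches a new minimum, and $\alpha_k\to0$ along $\mathcal N$. For $k\in\mathcal N$, put $\tilde y^k=x^k(\alpha_k')$ and $\tilde r^k=x^k-\tilde y^k$. Then $\tilde r^k\to0$. Indeed, under (Q1) we have $\|\tilde r^k\|\le\|r^k\|/\beta$. Under (Q2), nonexpansiveness of the resolvent gives $\|\tilde r^k\|\le\alpha_k'\operatorname{dist}(0,T(x^k))$.

Lemma 1 and the failure of (3) imply
$$(1-\rho)\beta\underline g\le(1-\rho)\beta g_k\le(1-\rho)\frac{\|\tilde r^k\|}{\alpha_k'}<\frac{\langle F(x^k)-F(\tilde y^k),\tilde r^k\rangle}{\|\tilde r^k\|}. \tag{12}$$
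Thus (U) fails. Since $F$ is continuous, $\{x^k\}$ cannot converge in norm.

Under (Q1), inequality (12) also shows that $g_k$, and hence $v^k$, is bounded along $\mathcal N$. The observation then applies to the pairs $(y^k,v^k)$. So in both cases (10) holds, and $\tau_k\to\infty$ because $\{x^k\}$ is not Cauchy. □

**Theorem 1.** *Let Assumption 1 hold. The sequence generated by Algorithm 1 converges weakly to a point of $S$ if either*

*(a) condition (U) holds, or*

*(b) every trajectory of $F+B+N_{\mathcal X}$ converges weakly to a solution of (1).*

*Condition (b) holds whenever $F+B$ is the subdifferential of a closed proper convex function.*

**Proof.** Under (a), Lemma 6(ii) forces $\inf_kg_k=0$, and Lemma 6(i) applies.

Under (b), only the case $\inf_kg_k>0$ remains. By (10), for each $\varepsilon>0$ all weak cluster points lie within $\varepsilon$ of one point of $S$. They therefore coincide and belong to the closed set $S$.

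If $T=\partial\varphi$, maximality gives $A=\partial(\varphi+\delta_{\mathcal X})$, where $\delta_{\mathcal X}$ is the indicator function. The minimizers of $\varphi+\delta_{\mathcal X}$ form the set $S$, so (b) holds by [11]. □

**Remark 2.** Item (i) of [7, Assumption 1] implies (U). It also makes $F$ uniformly continuous, hence bounded, on bounded convex subsets of $\mathcal X$. Item (ii) there gives (Q2), and item (iii) is automatic. Thus Theorem 1 contains [7, Theorem 1].

The proof in [7] treats $\alpha_k/\beta$ as rejected whenever $\alpha_k$ is small. The rule stated there does not guarantee this when the previous step is accepted again. Lemma 6 needs rejections only along a subsequence, and so closes this gap.

We turn to norm convergence.

**Assumption 2** (*quasi-symmetry*). *We have $\operatorname{dom}B\subset\mathcal X$, and there are $z\in S$ and $\sigma>0$ with $z-\sigma(\mathcal X-z)\subset\mathcal X$. Moreover, for each bounded set there is $K>0$ such that*
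$$\langle w-w',p-p'\rangle\le K\big(\langle w,p-z\rangle+\langle w',p'-z\rangle\big) \tag{13}$$
*for all $p,p'$ in that set, $w\in T(p)$ and $w'\in T(p')$.*

For $\mathcal X=\mathcal H$, only (13) is required. Conditions of this type go back to Bruck [14] and Gripenberg [15].

**Theorem 2.** *Let Assumptions 1 and 2 hold. The sequence generated by Algorithm 1 converges in norm to a point of $S$ if and only if $\inf_kg_k=0$. This is always the case if (U) holds, or if $F+B$ is the subdifferential of a closed proper convex function.*

**Proof.** Translate so that $z=0$. Necessity follows from Lemma 6(ii). Suppose that $\inf_kg_k=0$. By Lemma 6(i), it suffices to show that $\{x^k\}$ is Cauchy. Put $R=\|x^0\|$ and $\delta_j=\sup_{i\ge j}\|r^i\|$. By (Q1), $\delta_j\to0$.

*Step 1: a small $g_j$ restricts all later motion.* The points $y^i$ lie in a bounded subset of $\mathcal X$. So (4), applied to $x^j$ and the pair $(y^i,v^i)$, gives $\langle v^i,y^j-y^i\rangle\le Cg_j$ for all $i,j$. Summing (6) with $p=y^j$, we obtain
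$$\|x^l-y^j\|^2\le\|r^j\|^2+2C(\tau_l-\tau_j)g_j,\qquad l\ge j.$$
Combine this with (5), (8) and $\lambda_jg_j\le(\theta/\rho)\delta_j$. There is a constant $C_1$ such that
$$\|\chi(t)-\chi(s)\|^2\le C_1\big(\delta_j+(t-s)g_j\big),\qquad s\in[\tau_j,\tau_{j+1}),\ t\ge s. \tag{14}$$
If $\sup_k\tau_k<\infty$, choosing indices with $g_j\to0$ proves the Cauchy property. We may therefore assume that $\tau_k\to\infty$.

*Step 2: averaged correlations.* On $[\tau_k,\tau_{k+1})$ set
$$y(t)=y^k,\qquad e(t)=\chi(t)-y^k,\qquad q(t)=\langle v^k,y^k\rangle+\langle m^k,x^{k+1}\rangle.$$
Both terms of $q$ are nonnegative. Since $\frac12\frac{d}{dt}\|\chi\|^2=-q-D$, inequality (9) gives $\int_0^\infty q<\infty$.

By (13),
$$-\langle v^k,y^l\rangle-\langle v^l,y^k\rangle\le K\big(\langle v^k,y^k\rangle+\langle v^l,y^l\rangle\big).$$
Also $-\sigma y^l\in\mathcal X$, so $-\langle m^k,y^l\rangle\le\sigma^{-1}\langle m^k,x^{k+1}\rangle$. With $K_1=\max\{K,\sigma^{-1}\}$, it follows that
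$$\tfrac{d}{dt}\langle\chi(t),\chi(t+h)\rangle\le K_1\big(q(t)+q(t+h)\big)+\langle e(t),\dot\chi(t+h)\rangle+\langle\dot\chi(t),e(t+h)\rangle. \tag{15}$$

We have no integrable bound on the last two terms, so we average over $h$. For $\mu>0$ define
$$\Psi_\mu(t)=\frac1\mu\int_0^\mu\langle\chi(t),\chi(t+h)\rangle\,dh,\qquad\Phi_\mu(t)=\frac1\mu\int_0^\mu\|\chi(t+h)-\chi(t)\|^2\,dh.$$
Integrate (15) over $t\in[a,b]$ and average over $h\in[0,\mu]$. By Fubini's theorem, its last two terms become
$$\frac1\mu\int_a^b\langle e(t),\chi(t+\mu)-\chi(t)\rangle\,dt$$
and
$$\frac1\mu\int_a^{b+\mu}\big\langle\chi(\min\{s,b\})-\chi(\max\{a,s-\mu\}),e(s)\big\rangle\,ds.$$
Since $\|\chi\|\le R$, we get
$$\Psi_\mu(b)-\Psi_\mu(a)\le2K_1\int_a^\infty q+2R\sup_{s\ge a}\|e(s)\|+\frac{4R}{\mu}\int_a^b\|e\|.$$
Now $e(t)\to0$, and $\|\chi(t)\|$ has a limit. Hence
$$\Phi_\mu(a)\le\Phi_\mu(b)+\zeta(a)+\frac{8R}{\mu}\int_a^b\|e\|, \tag{16}$$
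where $\zeta(a)\to0$ as $a\to\infty$, and $\zeta$ does not depend on $\mu$ or $b$.

*Step 3: a stopping time.* Fix $\eta>0$. Let $a\in[\tau_i,\tau_{i+1})$, with $i$ so large that $C_1\delta_i\le\eta/2$. Given $\mu$, let $b$ be the first time $t\ge a$ with $\Phi_\mu(t)\le\eta$. It exists by (14) and $\liminf_jg_j=0$.

If $s\in[a,b)\cap[\tau_j,\tau_{j+1})$, then (14) gives
$$\eta<\Phi_\mu(s)\le\eta/2+C_1\mu g_j,$$
so $1/\mu\le2C_1g_j/\eta$. Insert this and (8) into (16):
$$\Phi_\mu(a)\le\eta+\zeta(a)+\frac{48RC_1}{\eta}\sum_{j\ge i}\lambda_j\|r^j\|g_j.$$
By (7), for all large $a$ we have $\Phi_\mu(a)\le2\eta$ simultaneously for every $\mu>0$.

Take two such times $a<a'$, and average the inequality
$$\|\chi(a)-\chi(a')\|^2\le2\|\chi(t)-\chi(a)\|^2+2\|\chi(t)-\chi(a')\|^2$$
over $t\in[a',a'+\mu]$. Letting $\mu\to\infty$ gives $\|\chi(a)-\chi(a')\|^2\le8\eta$. Thus $\{x^k\}$ is Cauchy.

*Step 4: the two sufficient conditions.* Under (U), Lemma 6(ii) gives $\inf_kg_k=0$.

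Let $T$ be a subdifferential, and let $u$ be a trajectory of $A=T$. By (13),
$$-\tfrac{d}{dt}\|u(t+h)-u(t)\|^2\le-K\tfrac{d}{dt}\big(\|u(t)\|^2+\|u(t+h)\|^2\big).$$
Since $\dot u\to0$, integration gives
$$\|u(t+h)-u(t)\|^2\le2K\Big(\|u(t)\|^2-\lim_{s\to\infty}\|u(s)\|^2\Big)$$
for all $h\ge0$. So every trajectory converges in norm. If $\inf_kg_k>0$, then (10) would make $\{x^k\}$ Cauchy, contradicting Lemma 6(ii). □

**Remark 3.** The use of correlations $\langle u(t),u(t+h)\rangle$ for symmetric operators is classical [12,14], as is the estimate in Step 4. What is added here is the treatment of the two error terms in (15). Averaging bounds them by a multiple of $\|r^j\|/\mu$. Until the stopping time, Lemma 2 bounds $1/\mu$ by a multiple of $g_j$. The result is the summable quantity in (7), however small $\gamma_j$ may be.

## 5. Examples

In this section, we give problems covered by Theorem 2, followed by one on which norm convergence fails. We take $\mathcal X=\mathcal H$.

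**Example 1** (*odd operators*). If $T(-x)=-T(x)$, then $0\in T(0)$. Adding $\langle w+w',p+p'\rangle\ge0$ to the left side of (13) shows that (13) holds with $z=0$ and $K=2$. So Algorithm 1 converges in norm whenever $F+B$ is odd and $F$ is uniformly continuous on bounded sets.

Uniform continuity can also be absent. On $\ell^2$, let
$$F(x)_j=\operatorname{sgn}(x_j)\min\{1,\,j(|x_j|-1)_+\}.$$
This is the continuous gradient of an even convex function, and $\|F(x)\|\le\|x\|$. It violates (U) along $e_j$ and $(1+1/j)e_j$, where $e_j$ are the unit vectors. Theorem 2 still applies when $B$ is the subdifferential of any even closed proper convex function.

**Example 2** (*affine and power-type operators*). Let $\Omega$ have finite measure, let $0<\nu<1$, and let $f(\xi)=\operatorname{sgn}(\xi)|\xi|^\nu$ act pointwise on $L^2(\Omega)$. Consider
$$F(x)=Mx-h+L^*f(Lx-b).$$
Here $M$ is bounded, linear and monotone, $L:\mathcal H\to L^2(\Omega)$ is bounded and linear, and $h,b$ are arbitrary. Let $B$ be maximal monotone with affine graph. Then Algorithm 1 converges in norm whenever (1) is solvable.

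Indeed, $F$ is Hölder continuous on bounded sets, so only (13) needs checking. The contributions of $M$ and $B$ to $\langle w-w',p-p'\rangle$ are nonnegative quadratic forms in the difference of two graph points. For the remaining term, put $V(\xi)=\operatorname{sgn}(\xi)|\xi|^{(1+\nu)/2}$. The ratio
$$\frac{(f(\xi)-f(\xi'))(\xi-\xi')}{(V(\xi)-V(\xi'))^2}$$
is homogeneous of degree zero and extends to a positive continuous function on the unit circle. Thus each contribution is comparable to a squared pseudometric. The triangle inequality through any solution gives (13).

This class includes $L^{1+\nu}$ regression with an operator whose range is not closed, and its saddle point formulation under linear constraints.

**Theorem 3.** *Let $0<\nu<1$, and fix the parameters of Algorithm 1 with $\theta\le\rho/2$. On $\mathcal H=\mathcal X=L^2(\mathbb R)\times\mathbb R$, there exist a $\nu$-Hölder continuous monotone $F$, a maximal monotone $B$ with full domain and bounded range, and a point $x^0$ such that:*

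*(i) the iterates of $(I+F+B)^{-1}$ converge in norm to $0$ from every starting point;*

*(ii) every run of Algorithm 1 from $x^0$ converges weakly to $0$, but not in norm.*

**Proof.** *Step 1: the operators.* Let $\psi(s)=(2/\pi)^{1/4}\exp(-(\,\cdot-s)^2)\in L^2(\mathbb R)$, so that
$$\langle\psi(s),\psi(s')\rangle=\exp(-(s-s')^2/2).$$
A curve of this kind is used for a different counterexample in [23]. Put $\phi(t)=\psi(2\sqrt t)$ for $t\ge1$. Then $\|\phi(t)\|=1$ and $\|\dot\phi(t)\|=t^{-1/2}$.

The distance $\|\phi(t+h)-\phi(t'+h)\|$ is nonincreasing in $h$. Hence the pairs $(\phi(t),-\dot\phi(t))$, together with $(0,0)$, form a monotone set. It has a maximal monotone extension $B_0$ whose domain lies in $\mathcal C=\overline{\operatorname{conv}}(\{0\}\cup\phi([1,\infty)))$ [21, Chapter II].

Let $U$ be the closed unit ball, and put $B_1=(B_0^{-1}+N_U)^{-1}$. This operator is maximal monotone because $0\in\operatorname{dom}B_0^{-1}\cap\operatorname{int}U$. Its range lies in $U$, so its domain is the whole space. Its graph contains the original pairs. If $w\in B_1(p)$ and $\|w\|<1$, then $p\in\mathcal C$. With $f$ as in Example 2, define
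$$F(u,\xi)=(0,f(\xi)),\qquad B(u,\xi)=B_1(u)\times\{0\}.$$

*Step 2: two estimates.* For each $\delta>0$ there is $\kappa\in(0,1]$ such that
$$w\in B_1(p),\quad\langle p,\phi(t)\rangle\ge\delta\quad\Longrightarrow\quad\|w\|\ge\kappa t^{-1/2}. \tag{17}$$
To see this, we may assume $\|w\|<1$, so $p\in\mathcal C$. The function $H(s)=\langle p,\psi(s)\rangle$ is nonnegative, and $\int H\le\sqrt{2\pi}<3$ by Fatou's lemma. Monotonicity gives $\langle p,\dot\phi\rangle\ge-2\|w\|$, that is, $H'(s)\ge-s\|w\|$ for $s\ge2$. With $\ell=6/\delta$, the function $H$ falls to $\delta/2$ somewhere in $[2\sqrt t,2\sqrt t+\ell]$. Hence $\delta/2\le\ell(2+\ell)\sqrt t\,\|w\|$, which proves (17).

Next, suppose that
$$w\in B_1(u-\alpha w),\qquad u^+=u-\lambda w,\qquad0<\lambda\le\alpha.$$
For $0\le s\le\lambda$, monotonicity gives
$$\tfrac12\tfrac{d}{ds}\|u-sw-\phi(t+s)\|^2\le(\alpha-s)\|w\|\big((t+s)^{-1/2}-\|w\|\big).$$
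Therefore
$$\|u^+-\phi(t+\lambda)\|^2\le\|u-\phi(t)\|^2+\frac\alpha2\int_t^{t+\lambda}\frac{ds}{s}, \tag{18}$$
and the last term can be omitted if $\|w\|\ge t^{-1/2}$.

*Step 3: proof of (i).* The scalar component tends to $0$. The other component satisfies $z^n=z^{n-1}-w^n$ with $w^n\in B_1(z^n)$. Its norm decreases to some $d\ge0$, and $\sum_n\|w^n\|^2<\infty$.

Suppose that $d>0$, and put $\delta=d^2/4$. For large $n$ we have $z^n\in\mathcal C$. Hence $d\le1$ and $\sup_t\langle z^n,\phi(t)\rangle\ge\|z^n\|^2$. Choose $t$ with $\langle z^n,\phi(t)\rangle\ge3\delta$. By (18) with $\alpha=\lambda=1$,
$$\langle z^{n+N},\phi(t+N)\rangle\ge3\delta-\tfrac12(\|z^n\|^2-d^2)-\frac N{4t}\ge\delta$$
for all integers $0\le N\le\delta t$, once $n$ is large. Then (17) gives $\sum_{i\ge n}\|w^i\|^2\ge\kappa^2\delta/2$ for all large $n$, a contradiction.

*Step 4: proof of (ii).* By (i), $S=\{0\}$, so Theorem 1 gives weak convergence to $0$. Take $x^0=(\phi(t_0),1)$, with $t_0\ge1$ to be chosen. Write
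$$x^k=(u^k,\xi_k),\qquad t_k=t_0+\tau_k,\qquad\omega=\nu/(1-\nu).$$
Below, $c$ and $C$ are positive constants depending only on $\nu$ and the parameters of the algorithm.

A trial point has the form $(u^k-\alpha w,\eta)$, where $w\in B_1(u^k-\alpha w)$ and $\eta=\xi_k-\alpha f(\xi_k)$. The test (3) reads
$$f(\xi_k)\big(f(\xi_k)-f(\eta)\big)\le(1-\rho)\big(\|w\|^2+f(\xi_k)^2\big). \tag{19}$$
Denote the accepted values by $w^k$ and $\eta_k$. Then
$$u^{k+1}=u^k-\lambda_kw^k,\qquad\xi_{k+1}=\xi_k-\lambda_kf(\eta_k),\qquad\lambda_k\le\alpha_k/2.$$
Let $\xi_k>0$. If $\eta_k\le0$, then $\xi_{k+1}\ge\xi_k$. Otherwise $\alpha_k<\xi_k^{1-\nu}$ and $\xi_{k+1}\ge\xi_k/2$. So all $\xi_k$ are positive, the run is infinite, and
$$f(\xi_k)\ge\min\Big\{1,\ \tfrac12\min_{i<k}\alpha_i^\omega\Big\}. \tag{20}$$

We prove by induction that $\|u^k-\phi(t_k)\|\le1/4$. Assume this for all indices $i\le k$.

Consider a value $\alpha$ rejected at such an index $i$, and put $G=(\|w\|^2+f(\xi_i)^2)^{1/2}$. The failure of (19) gives $(1-\rho)G^2<2G(\alpha G)^\nu$. Hence $\|w\|\le C\alpha^\omega$. If $\alpha\le1/4$, then $\langle u^i-\alpha w,\phi(t_i)\rangle\ge1/2$, and (17) yields $\alpha^\omega\ge ct_i^{-1/2}$. This bound is trivial if $\alpha>1/4$.

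By the rule in Step 1 of the algorithm, $\alpha_i^\omega\ge ct_i^{-1/2}$ for all $i\le k$. Then (20) gives $f(\xi_i)\ge ct_i^{-1/2}$.

Let $\mathcal I$ be the set of $i\le k$ with $\|w^i\|<t_i^{-1/2}$. For $i\in\mathcal I$ we have $\|w^i\|\le Cf(\xi_i)$, so (19) gives $-\eta_i\le C\xi_i$. It follows that $\alpha_i^\omega\le Cf(\xi_i)$. With $P=1+2\omega$, inequality (7) and $\|x^0\|^2=2$ give
$$\sum_{i\in\mathcal I}\lambda_i\alpha_i^P\le C\sum_i\lambda_i\alpha_if(\xi_i)^2\le C\sum_i\gamma_i\|r^i\|^2\le C.$$
By (18) and Hölder's inequality,
$$\|u^{k+1}-\phi(t_{k+1})\|^2\le\frac12\sum_{i\in\mathcal I}\alpha_i\int_{t_i}^{t_{i+1}}\frac{ds}s\le Ct_0^{-1/P}.$$
For $t_0$ large enough this is at most $1/16$, which completes the induction. Hence $\|x^k\|\ge3/4$ for all $k$. □

## 6. Conclusions

We extended the weak convergence theorem of Huang and Dong to one-sidedly uniformly continuous forward operators, and to merely continuous ones whose flow converges weakly to solutions, in both cases under Assumption 1. For quasi-symmetric problems, the unchanged algorithm converges in norm under the one-sided condition and in convex minimization. Theorem 3 shows that quasi-symmetry cannot be replaced by norm convergence of the proximal point algorithm.

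We make no general convergence claim when both conditions of Theorem 1 fail, and Assumption 2 is not claimed to be necessary. It would be useful to know whether Theorem 2 remains true for symmetric sets $\mathcal X$ that do not contain $\operatorname{dom}B$.

## References

[1] P. Tseng, A modified forward–backward splitting method for maximal monotone mappings, SIAM J. Control Optim. 38 (2000) 431–446.

[2] Y.D. Dong, Splitting methods for monotone inclusions, Ph.D. dissertation, Nanjing University, 2003.

[3] M.A. Noor, Mixed quasi variational inequalities, Appl. Math. Comput. 146 (2003) 553–578.

[4] B.S. He, A class of projection and contraction methods for monotone variational inequalities, Appl. Math. Optim. 35 (1997) 69–76.

[5] M.V. Solodov, P. Tseng, Modified projection-type methods for monotone variational inequalities, SIAM J. Control Optim. 34 (1996) 1814–1830.

[6] D.F. Sun, A class of iterative methods for solving nonlinear projection equations, J. Optim. Theory Appl. 91 (1996) 123–140.

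[7] Y. Huang, Y. Dong, New properties of forward–backward splitting and a practical proximal-descent algorithm, Appl. Math. Comput. 237 (2014) 60–68.

[8] S. Salzo, The variable metric forward-backward splitting algorithm under mild differentiability assumptions, arXiv:1605.00952.

[9] F. Atenas, L. Briceño-Arias, P. Guerrero, F. Roldán, Primal-dual line search for splitting algorithms beyond Lipschitz continuity, arXiv:2611.37894.

[10] P.R. Johnstone, J. Eckstein, Projective splitting with forward steps only requires continuity, arXiv:1809.07180.

[11] R.E. Bruck, Asymptotic convergence of nonlinear contraction semigroups in Hilbert space, J. Funct. Anal. 18 (1975) 15–26.

[12] J.-B. Baillon, R.E. Bruck, S. Reich, On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces, Houston J. Math. 4 (1978) 1–9.

[13] H. Brézis, P.L. Lions, Produits infinis de résolvantes, Israel J. Math. 29 (1978) 329–345.

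[14] R.E. Bruck, On the almost-convergence of iterates of a nonexpansive mapping in Hilbert space and the structure of the weak ω-limit set, Israel J. Math. 29 (1978) 1–16.

[15] G. Gripenberg, On the asymptotic behaviour of nonlinear contraction semigroups, Math. Scand. 44 (1979) 385–397.

[16] G.B. Passty, Preservation of the asymptotic behavior of a nonlinear contraction semigroup by backward differencing, Houston J. Math. 7 (1981) 103–110.

[17] O. Güler, On the convergence of the proximal point algorithm for convex minimization, SIAM J. Control Optim. 29 (1991) 403–419.

[18] J. Peypouquet, S. Sorin, Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time, J. Convex Anal. 17 (2010) 1113–1163.

[19] A. Contreras, J. Peypouquet, Forward-backward approximation of evolution equations in finite and infinite horizon, arXiv:1912.06225.

[20] M.V. Solodov, B.F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, Set-Valued Anal. 7 (1999) 323–345.

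[21] H. Brézis, Opérateurs maximaux monotones, North-Holland, Amsterdam, 1973.

[22] H.H. Bauschke, New demiclosedness principles for (firmly) nonexpansive operators, in: Computational and Analytical Mathematics, Springer, New York, 2013, pp. 19–28.

[23] H.H. Bauschke, T.T. Tung, Cesàro means of firmly nonexpansive iterates need not converge strongly, arXiv:2605.25491.
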